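# Fair and Truthful Mechanisms without Waste

Claude

*Autonomous unpublished manuscript*

**Abstract.** An allocation of indivisible items is *non-wasteful* if no item is discarded, or left with an agent who gains nothing from it, while another agent could use it. Goko et al. studied the subsidy needed by truthful, envy-free, and utilitarian optimal mechanisms, and asked what happens under weaker efficiency requirements such as non-wastefulness. We show that this relaxation gains essentially nothing once agents can report all additive valuations. Consider $n\ge2$ agents, $m$ items, and any class of monotone valuations with marginal values at most $1$ that contains the additive ones. We prove that every deterministic truthful, envy-free, and non-wasteful mechanism is utilitarian optimal, with Groves payments, at every tie-free profile. An example shows that ties must be excluded. Consequently, the total subsidy is at least $n-1$ times the optimal welfare at *every* tie-free profile with marginal values below $1$. This is tight for additive and for superadditive valuations, where the optimal worst-case subsidy is $m$ per agent. Moreover, for $n\ge3$, no amount of subsidy suffices if the superadditive class is enlarged by a single non-superadditive valuation with marginal values below $1$. The same impossibility holds for submodular valuations whenever $n\ge2$ and $m\ge3$.

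## 1 Introduction

Suppose that a university distributes surplus equipment among its laboratories and compensates with grants those that receive little. The university would like honest reports, no envy between laboratories, and a small bill. It may not insist that each instrument go to the laboratory that values it most. It does insist that a microscope should not go to a laboratory with no use for it while another has asked for it. How much money does this modest demand cost?

Without incentive constraints, envy-freeness is cheap. In the model of Halpern and Shah [13], with additive valuations and item values at most $1$, a subsidy of $1$ per agent is enough [3]. Goko et al. [10] added truthfulness. For matroidal valuations, they designed a truthful, envy-free, and utilitarian optimal mechanism that still pays at most $1$ per agent.

Their results for other classes are less encouraging. For superadditive valuations, their version of the Vickrey–Clarke–Groves (VCG) mechanism pays up to $m$ per agent, where $m$ is the number of items, and they showed this to be necessary for utilitarian optimality. For submodular valuations, a theorem of Feldman and Lai [9] rules out the three properties at any price.

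Both negative results depend on utilitarian optimality, which hands every item to one agent as soon as her values are slightly higher than everyone else's. It is natural to suspect that this requirement is to blame. Goko et al. [10, Section 6] therefore proposed studying weaker ones, among them *non-wastefulness*. For additive valuations, non-wastefulness only says that an item valued by somebody goes to somebody who values it. It never compares two positive numbers.

In this paper, we show that a truthful and envy-free mechanism that avoids waste is nevertheless forced to make all of these comparisons correctly, except at ties.

### 1.1 Our contributions

All mechanisms are deterministic, and all valuations are monotone with marginal values at most $1$. We call a class of valuations *rich* if it contains all additive ones.

In Section 3, we prove that on any rich class, a truthful, envy-free, and non-wasteful mechanism is utilitarian optimal and uses Groves payments at every tie-free profile (Theorem 3.1). Almost every rescaling of a profile is tie-free. The theorem holds for all numbers of agents and items, and it assumes no continuity, anonymity, or non-bossiness. Example 3.2 shows that the conclusion can fail at ties.

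The difficulty is that an agent who changes her report may keep her own bundle while rearranging those of the others. We control this by a lexicographic induction on the numbers of agents who value each item. In a minimal counterexample, one item is misallocated, and the induction determines the bundles of the lower bidders who lose it. This lets us bring the reports of its owner and its highest bidder close enough together to contradict envy-freeness.

In Section 4, we deduce a lower bound that holds profile by profile. At every tie-free profile with marginal values below $1$, the total subsidy is at least $n-1$ times the optimal welfare. For superadditive valuations, a Groves mechanism pays exactly this amount. In particular, the bound of $m$ per agent in [10] cannot be improved by relaxing utilitarian optimality to Pareto optimality or to non-wastefulness.

In Section 5, we show that the superadditive class can hardly be enlarged, however much money is available. The table summarizes the resulting picture for truthful, envy-free, and non-wasteful mechanisms.

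| Class of valuations | Optimal worst-case subsidy per agent | Source |
|---|---|---|
| Matroidal | $1$ | [10] |
| Additive, or superadditive | $m$ | [10], Theorem 4.2 |
| Superadditive plus one other valuation with marginal values below $1$ ($n\ge3$) | no mechanism | Theorem 5.1(a) |
| Additive together with unit-demand ($n,m\ge3$) | no mechanism | Theorem 5.1(b) |
| Submodular ($n\ge2$, $m\ge3$) | no mechanism | Theorem 5.1(c) |

### 1.2 Related work

Subsidy bounds without incentive constraints have been extended well beyond additive goods; see, for example, [8, 15, 17]. Those results do not address truthfulness.

Closest to our work are studies of truthful and envy-free mechanisms that *assume* utilitarian optimality. On convex classes, these are Groves mechanisms [11, 14]. Pápai [18] showed that no Groves mechanism is envy-free for general valuations, and characterized the envy-free ones for superadditive valuations. For capacitated valuations, Cohen et al. [5] showed that VCG is envy-free when capacities are equal, and Feldman and Lai [9] proved an impossibility when they differ. The latter result holds even for publicly known capacities, whereas each of our agents may report any valuation in the class.

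Our cycle argument in Section 5 adapts the negative-cycle criterion of Cohen et al. [6]. The cycle used for Theorem 5.1(a) was suggested by Pápai's characterization, and the statement follows the pattern of maximal-domain theorems such as that of Gul and Stacchetti [12].

Several earlier results *derive* welfare maximization from other axioms. Roberts' theorem [19] gives affine maximization on an unrestricted domain. Its analogue for combinatorial auctions, due to Lavi, Mu'alem, and Nisan [16], uses an additional independence condition. For identical items and unit demands, Ashlagi and Serizawa [2] characterized the Vickrey rule through anonymity. Christodoulou and Kovács [4] characterized truthful and envy-free scheduling for many agents and *two* tasks. Ashlagi, Dobzinski, and Lavi [1] showed that anonymous truthful scheduling mechanisms with a bounded approximation ratio behave like VCG on certain ordered instances. Like them, we change one report at a time and use weak monotonicity. We are not aware of an earlier result that derives utilitarian optimality from non-wastefulness for arbitrarily many multi-demand agents and heterogeneous items.

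## 2 Model

Let $N=[n]$ be the set of agents, where $n\ge2$, and let $M=[m]$ be the set of items.

**Valuation functions.** A *valuation* is a function $u:2^M\to\mathbb R_+$ with $u(\emptyset)=0$ whose marginal values $u(X\cup\{e\})-u(X)$ all lie in $[0,1]$. It is

- *additive* if $u(X)=\sum_{e\in X}u(\{e\})$;
- *unit-demand* if $u(X)=\max_{e\in X}u(\{e\})$ for nonempty $X$;
- *superadditive* if $u(X)+u(Y)\le u(X\cup Y)$ for all disjoint $X,Y$;
- *submodular* if $u(X)+u(Y)\ge u(X\cup Y)+u(X\cap Y)$ for all $X,Y$.

We identify additive valuations with vectors in $[0,1]^M$ and write $\chi_X$ for the characteristic vector of $X$. A class $V$ is *rich* if it contains $[0,1]^M$. The superadditive and general classes of [10] use the weaker normalization $u(M)\le m$. They contain the corresponding classes here, so our negative results apply to them by restriction.

**Allocations.** An *allocation* $A=(A_1,\dots,A_n)$ consists of disjoint subsets of $M$. Its *welfare* at a profile $v=(v_1,\dots,v_n)$ is $\sum_i v_i(A_i)$. We write $W(v)$ for the maximum welfare and call an allocation attaining it *utilitarian optimal*, or simply *optimal*. If $W_{-i}(X)$ is the maximum welfare that the agents other than $i$ can obtain from the items in $X$, then

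$$W(v)=\max_{X\subseteq M}\bigl(v_i(X)+W_{-i}(M\setminus X)\bigr).\tag{1}$$

The maximizers in (1) are exactly the bundles that $i$ receives in optimal allocations.

**Definition 2.1.** An allocation $A$ is *non-wasteful* if, whenever $v_i(A_i\cup\{e\})>v_i(A_i)$ for an agent $i$ and an item $e$, the item belongs to an agent $j$ with $v_j(A_j)>v_j(A_j\setminus\{e\})$.

Every Pareto optimal allocation, and hence every optimal one, is non-wasteful.

**Definition 2.2.** For $F\subseteq N$, a list $v_F=(v_j)_{j\in F}$ is *tie-free* if any two allocations that give $F$ the same total value give each $j\in F$ the same value.

Sublists of tie-free lists are tie-free, and so is any list with at most one nonzero valuation. For an arbitrary list, $(\lambda_jv_j)_{j\in F}$ is tie-free for all $\lambda\in(0,1]^F$ outside finitely many hyperplanes.

**Fairness with a subsidy.** Given a subsidy vector $p\in\mathbb R_+^n$, agent $i$ has utility $v_i(A_i)+p_i$. The pair $(A,p)$ is *envy-free* if $v_i(A_i)+p_i\ge v_i(A_j)+p_j$ for all $i,j$. Adding the two inequalities for a pair of agents gives

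$$(v_i-v_j)(A_i)\ge(v_i-v_j)(A_j).\tag{2}$$

**Mechanisms.** A *mechanism* on $V$ maps each $v\in V^N$ to a pair $(A(v),p(v))$. It is envy-free or non-wasteful if all its outputs are. Let $U_i(v)=v_i(A_i(v))+p_i(v)$. The mechanism is *truthful* if

$$U_i(v)\ge v_i(A_i(v_i',v_{-i}))+p_i(v_i',v_{-i})\qquad\text{for all }i,\ v,\ v_i'.$$

We use two standard consequences of truthfulness. Fix $v_{-i}$. First, two reports that give $i$ the same bundle give her the same subsidy. She therefore faces finitely many *offers* $(X,\pi)$ and receives one that maximizes $v_i(X)+\pi$. Second, if the reports $v_i$ and $v_i'$ give her $A_i$ and $A_i'$, then *weak monotonicity* holds:

$$(v_i'-v_i)(A_i')\ge(v_i'-v_i)(A_i).\tag{3}$$

## 3 Rich classes of valuations

Our main theorem is the following.

**Theorem 3.1.** *Consider a truthful, envy-free, and non-wasteful mechanism on a rich class $V$.*

*(a) Its allocation is utilitarian optimal at every tie-free profile.*

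*(b) For every agent $i$ and tie-free list $v_{-i}$, there is a number $C_i(v_{-i})$ such that, for all $v_i\in V$,*

$$U_i(v)=W(v)+C_i(v_{-i}),$$

*and $A_i(v)$ is the bundle of $i$ in some optimal allocation.*

At a tie-free profile, the subsidies thus have the Groves form $p_i=\sum_{j\ne i}v_j(A_j)+C_i(v_{-i})$. Before the proof, we show that ties must be excluded.

**Example 3.2.** Take five additive agents and two items. Ordinarily, give every agent $2$ dollars and sell each item in a second-price auction. This is truthful, envy-free, and non-wasteful.

Make one exception, when agents 1 and 2 report $(\frac12,0)$ and agents 3 and 4 report $(0,\frac12)$. In that case, agent 5 receives her favorite among buying nothing, buying either item for $\frac12$, and buying both for $\frac34$. If left over, item 1 is sold to agent 1 and item 2 to agent 3, each for $\frac12$.

Agent 5 cannot influence her options, so she has no reason to lie. In the exceptional case, each of agents 1–4 buys nothing or buys at her ordinary auction price. She obtains surplus $0$, as she would in the ordinary auction, so the mechanism remains truthful. None of these four agents values a bundle above what its buyer paid, and everything they buy was available to agent 5 at the same price. Hence there is no envy. Finally, agent 5 buys only items that she values at $\frac14$ or more, so there is no waste.

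However, if agent 5 reports $(0.4,0.4)$, she receives both items, and the welfare is $0.8<1$.

For the rest of this section, fix a mechanism as in Theorem 3.1. Section 3.1 shows that an agent's additive reports determine how all her reports are treated. Section 3.2 uses this to reduce the theorem to the allocation of items among additive agents. Section 3.3 contains the main argument.

### 3.1 Utility and welfare as functions of one report

Fix $i$ and $v_{-i}$. For $K\subseteq M$, regard $y\in[0,1]^K$ as an additive valuation that vanishes outside $K$, and put

$$\Delta(y)=U_i(y,v_{-i})-W(y,v_{-i}).$$

**Lemma 3.3.** *Let $K\subseteq M$.*

*(i) Let $b\in K$. Suppose that, for a dense set of $y\in[0,1]^K$, the mechanism agrees with some optimal allocation for $(y,v_{-i})$ on whether $i$ receives $b$. Then $\Delta$ does not depend on $y_b$ on $[0,1]^K$.*

*(ii) Suppose that $\Delta$ is constant on $[0,1]^K$. Let $y\in(0,1)^K$, and suppose that the bundle of $i$ meets $K$ in the same set $B$ in all optimal allocations for $(y,v_{-i})$. Then every offer $(X,\pi)$ that is best for $y$ satisfies $X\cap K=B$.*

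*Proof.* By truthfulness and (1), both $U_i$ and $W$ are maxima of finitely many functions of the form $y\mapsto y(X\cap K)+\text{const}$. Remove the finitely many hyperplanes on which two such functions with different gradients coincide. On each remaining open cell, $U_i$ and $W$ are affine, and the gradient of each is $\chi_{X\cap K}$ for any of its maximizers $X$.

In (i), every cell meets the dense set, so $\partial\Delta/\partial y_b=0$ on every cell. The claim follows by continuity.

In (ii), $W$ is affine near $y$ with gradient $\chi_B$, and therefore so is $U_i$. The affine function of a best offer lies below $U_i$ and touches it at the interior point $y$. Hence it has the same gradient. ∎

**Lemma 3.4.** *Suppose that the mechanism is optimal at $(y,v_{-i})$ for a dense set of $y\in[0,1]^M$. Then the conclusion of Theorem 3.1(b) holds for $i$ and $v_{-i}$.*

*Proof.* By Lemma 3.3(i), $\Delta$ equals a constant $C$ on $[0,1]^M$. The marginal values of $W_{-i}$ lie in $[0,1]$, so $T$ is a maximizer in (1) when $v_i=\chi_T$. Thus

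$$U_i(\chi_T,v_{-i})=C+|T|+W_{-i}(M\setminus T)\qquad\text{for all }T\subseteq M.\tag{4}$$

Taking $T=X$ in (4) shows that every offer $(X,\pi)$ satisfies $\pi\le C+W_{-i}(M\setminus X)$. For any $v_i\in V$, we obtain

$$U_i(v)\le C+v_i(A_i(v))+W_{-i}(M\setminus A_i(v))\le C+W(v).\tag{5}$$

Conversely, fix $T$ and let $(X,\pi)$ be the offer that $i$ receives when she reports $\chi_T$. By (4), $\pi=C+|T\setminus X|+W_{-i}(M\setminus T)$. Since $v_i(X)\ge v_i(T)-|T\setminus X|$, we have

$$U_i(v)\ge v_i(X)+\pi\ge C+v_i(T)+W_{-i}(M\setminus T).$$

Maximizing over $T$ gives $U_i(v)\ge C+W(v)$. Both inequalities in (5) are therefore equalities, as required. ∎

### 3.2 Reduction to additive agents

Let $F\subseteq N$, and let $v_F$ be a tie-free list from $V$. The agents outside $F$, called *bidders*, will report additive valuations given by a matrix $x\in[0,1)^{(N\setminus F)\times M}$. Bidder $i$ *bids on* $e$ if $x_{ie}>0$.

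Call $x$ *regular* for $v_F$ if no sum of a nonempty set of its positive entries, taken with arbitrary signs, equals a number of the form

$$\sum_{j\in F}\bigl(v_j(X_j)-v_j(Y_j)\bigr),\qquad X_j,Y_j\subseteq M.$$

Zero is of this form, so the positive entries of a regular matrix are distinct. The definition also gives the following properties of a regular matrix $x$.

- **(R1)** Setting entries to zero preserves regularity.
- **(R2)** If some entries are replaced by new values in $(0,1)$, the matrix remains regular for all choices outside finitely many hyperplanes.
- **(R3)** Two allocations with equal welfare at $(v_F,x)$ give each bidder the same items among those she bids on. They therefore give $F$ the same total value, and so $(v_F,x)$ is tie-free.

**Proposition 3.5.** *For every $F$, every tie-free $v_F$, and every regular $x$, the mechanism is optimal at $(v_F,x)$.*

This implies Theorem 3.1. Part (a) is the case $F=N$. Part (b) follows from the case $F=N\setminus\{i\}$, by (R2) and Lemma 3.4.

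We prove Proposition 3.5 by induction on $|F|$. Fix $F$ and $v_F$, and assume the proposition for all smaller sets. When $F=\emptyset$, nothing is assumed.

For a regular $x$, let $q_e$ be the highest bid on $e$, with $q_e=0$ if there is none. If $q_e>0$, the item has a unique *top bidder*. By (R3), all optimal allocations give bidder $i$ the same set $B_i(x)$ among the items she bids on. She is the top bidder on each of them.

Let $R(x)=\bigcup_iB_i(x)$, and let $G(X)$ be the maximum welfare that $F$ can obtain from $X$. Then $R(x)$ is the unique maximizer of

$$\sum_{e\in R}q_e+G(M\setminus R)\qquad\text{over }R\subseteq\{e:q_e>0\}.$$

Hence we have one more property.

- **(R4)** $R(x)$ depends only on $q$. It does not change if a positive $q_e$ is perturbed by a sufficiently small amount, or if $q_e$ is increased for some $e\in R(x)$.

**Lemma 3.6.** *Let $x$ be regular. The mechanism gives each item of $R(x)$ to a bidder who bids on it, and each item $e\notin R(x)$ with $q_e>0$ to an agent in $F$. If every item of $R(x)$ goes to its top bidder, then the allocation is optimal.*

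*Proof.* Let $j\in F$. The matrix $x$ is also regular for $v_{F\setminus\{j\}}$. By (R2), it stays so when we add a row $y$ for agent $j$, for a dense set of $y$. The induction hypothesis and Lemma 3.4 now show that the bundle $A_j$ given to $j$ at $(v_F,x)$ is her bundle in some optimal allocation.

In particular, $A_j\cap R(x)=\emptyset$. By (R3), $v_j(A_j)$ is the value of $j$ in every optimal allocation. We thus obtain an optimal allocation by giving $A_j$ to each $j\in F$ and the items of $R(x)$ to their top bidders. This proves the last assertion.

If an item $e\notin R(x)$ with $q_e>0$ were not held by $F$, giving it to its top bidder would improve this optimal allocation, which is impossible. Finally, an item of $R(x)$ is not held by $F$ and is valued by some bidder. By non-wastefulness, it goes to a bidder who bids on it. ∎

### 3.3 Optimality among the additive agents

A *violation* is a pair $(x,a)$ such that $x$ is regular, $a\in R(x)$, and the mechanism does not give $a$ to its top bidder. By Lemma 3.6, it remains to show that there is no violation.

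The *type* of $(x,a)$ is the sequence $(c_1,\dots,c_a)$, where $c_e$ is the number of bidders who bid on $e$. Order types lexicographically, with a proper prefix preceding its extensions. Suppose that a violation exists, and fix the smallest type $(c_1,\dots,c_a)$ of any violation.

Call a regular matrix *conforming* if exactly $c_e$ bidders bid on $e$ for each $e\le a$. The bids on later items are unrestricted. Minimality of the type has two consequences.

- **(M1)** A conforming matrix has no violation at an item $b<a$.
- **(M2)** Let $b\le a$. If a regular matrix has $c_e$ bids on each $e<b$ and fewer than $c_b$ bids on $b$, then it has no violation at any item. The mechanism is therefore optimal at this matrix.

Say that bidder $i$ is *served correctly* at $x$ if, among the items she bids on, she receives exactly $B_i(x)$.

**Lemma 3.7.** *At a conforming matrix $x$, bidder $i$ is served correctly in each of the following cases:*

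*(i) she bids on an item $b<a$;*

*(ii) she bids on $a$, is not its top bidder, and does not receive it.*

*Proof.* Let $K$ be the set of items she bids on, and fix all other reports. Let $b\in K$ with $b\le a$. By (R1), (R2), and (M2), the mechanism is optimal for a dense set of reports $y\in[0,1]^{K\setminus\{b\}}$. Lemma 3.3(i) gives

$$\Delta\text{ is constant on }[0,1]^{K\setminus\{b\}}.\tag{6}$$

*Case (i).* A dense set of reports $y\in(0,1)^K$ yields conforming matrices. At each of them, (M1) and Lemma 3.6 show that the mechanism agrees with the optimal allocations on whether $i$ receives $b$. By Lemma 3.3(i), $\Delta$ does not depend on $y_b$. Together with (6), this makes $\Delta$ constant on $[0,1]^K$. Lemma 3.3(ii), applied at $x_i$, shows that $i$ is served correctly.

*Case (ii).* Obtain $y$ from $x_i$ by setting the bid on $a$ to zero. The offer that $i$ receives at $x_i$ does not contain $a$. It is worth the same under $y$, and no offer becomes more valuable, so it is also a best offer for $y$. By (6) with $b=a$ and Lemma 3.3(ii), its bundle meets $K$ in $B_i(y,x_{-i})$. This set equals $B_i(x)$, because removing a bid that is not the highest changes neither $q$ nor any top bidder. ∎

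*Proof of Proposition 3.5.* Call a conforming matrix $x$ *critical* if $(x,a)$ is a violation. For such a matrix, let

$$L(x)=\{e\in R(x): e>a\text{ and the top bidder on }e\text{ bids on }a\}.$$

Choose a critical $x$ that maximizes $|L(x)|$, and write $L=L(x)$ and $R=R(x)$. Let $k$ be the top bidder on $a$. By Lemma 3.6, at least one other bidder bids on $a$. Let $\gamma>0$ be the difference between the two highest bids on $a$, and put $\varepsilon=\gamma/(2m)$.

We will modify the matrix several times. Each new bid is chosen from a nonempty open interval, so by (R2) we can keep the matrix regular. We never change who bids on the items $1,\dots,a$, so all the matrices below are conforming.

**Step 1: bidder $k$ approaches the top bids on $L$.** For every $e\in L$ on which $k$ is not the top bidder, strictly raise her bid to a value in $(q_e-\varepsilon,q_e)$. Also lower her bid on $a$ by a positive amount less than $\gamma/4$, small enough that $R$ does not change; see (R4). Call the result $x'$. All top bidders are unchanged, and

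$$x'_{ke}>q_e-\varepsilon\qquad\text{for all }e\in L.\tag{7}$$

We claim that $k$ still does not receive $a$. Suppose she does. Consider an item $e$ on which her bid was raised. The top bidder on $e$ bids on $a$, is not the top bidder on $a$, and does not receive $a$. By Lemma 3.7(ii), that bidder receives $e$. Hence the new bundle $A'_k$ contains $a$ and none of the raised items, while the old bundle $A_k$ does not contain $a$. This gives

$$(x'_k-x_k)(A'_k)<0\le(x'_k-x_k)(A_k),$$

contradicting (3). Thus $x'$ is critical. Let $w\ne k$ be the bidder who receives $a$ at $x'$. She bids on $a$ by Lemma 3.6.

**Step 2: bidder $w$ approaches the top bids on the later items of $R$.** For every $e\in R$ with $e>a$ on which $w$ is not the top bidder, strictly raise her bid to a value in $(q_e-\varepsilon,q_e)$. Also raise her bid on $a$ by a positive amount less than $\gamma/4$. Call the result $x''$. The highest bids, the top bidders, and $R$ are the same as at $x'$. Moreover,

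$$x''_{ka}-x''_{wa}>\gamma/2,\qquad x''_{we}>q_e-\varepsilon\quad\text{for all }e\in R\text{ with }e>a.\tag{8}$$

We claim that $w$ still receives $a$. Otherwise, Lemma 3.7(ii) shows that she is served correctly at $x''$. Her new bundle $A''_w$ then contains no item on which her bid was raised, whereas $a\in A'_w$. This gives

$$(x''_w-x'_w)(A''_w)=0<(x''_w-x'_w)(A'_w),$$

again contradicting (3). Thus $x''$ is critical and $L(x'')=L$.

**Step 3: every item $e\in A''_w\cap R$ with $e>a$ lies in $L$.** Suppose that some such item $e$ is not in $L$. Let $w$ raise her bid on $e$ to a value in $(q_e,1)$, and raise her bid on $a$ slightly, keeping it below that of $k$. Her old bundle contains both items, so by (3) her new bundle does too. By (R4), $R$ is unchanged, and so the new matrix is critical.

The top bidder on $e$ is now $w$, who bids on $a$, and all other top bidders are unchanged. The set $L$ has therefore grown to $L\cup\{e\}$, contradicting the choice of $x$.

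**Step 4: the outcome at $x''$ is not envy-free.** Put $d=x''_w-x''_k$. Neither $w$ nor $k$ is served correctly at $x''$. By Lemma 3.7(i), neither bids on an item before $a$, so $d_e=0$ for $e<a$. By Lemma 3.6, every item outside $R$ that either of them holds has no bids, so $d$ vanishes there as well.

The remaining items of their bundles satisfy the following bounds:

- The item $a\in A''_w$ has $d_a<-\gamma/2$, by (8).
- Each $e\in A''_w\cap R$ with $e>a$ has $d_e<\varepsilon$, by Step 3 and (7).
- Each $e\in A''_k\cap R$ with $e>a$ has $d_e>-\varepsilon$, by (8).

Since the two bundles are disjoint,

$$d(A''_w)-d(A''_k)<-\gamma/2+(m-1)\varepsilon<0.$$

This contradicts (2). Hence no violation exists, which proves Proposition 3.5 and Theorem 3.1. ∎

Envy-freeness was used only through (2). Theorem 3.1 therefore remains true if the mechanism's allocation can merely be *made* envy-free by some subsidy vector, possibly different from the one it pays.

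## 4 Superadditive valuations

We now determine the least subsidy that a truthful, envy-free, and non-wasteful mechanism can pay. The upper bound comes from a classical Groves mechanism [11, 18], and we include its short verification.

> **Groves mechanism with no deduction**
>
> **Step 1.** Choose any utilitarian optimal allocation $A$.
>
> **Step 2.** Give each agent $i$ the subsidy $p_i=\sum_{j\ne i}v_j(A_j)$.

**Proposition 4.1.** *For superadditive valuations, this mechanism is truthful, envy-free, and non-wasteful. It pays at most $m$ to each agent and exactly $(n-1)W(v)$ in total.*

*Proof.* The utility of agent $i$ is the welfare of the chosen allocation, measured with her true valuation and the others' reports. A truthful report maximizes it. The allocation is optimal and hence non-wasteful.

For $i\ne j$, optimality and superadditivity give

$$v_i(A_i)+v_j(A_j)\ge v_i(A_i\cup A_j)\ge v_i(A_i)+v_i(A_j).$$

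Hence $v_i(A_j)+p_j\le v_j(A_j)+p_j=W(v)=U_i(v)$, so there is no envy. The subsidy bounds follow from $p_i=W(v)-v_i(A_i)$ and $W(v)\le m$. ∎

Paying every agent the whole welfare of the others may look extravagant. The next theorem shows that it is unavoidable, agent by agent, at essentially every profile.

**Theorem 4.2.** *Consider a truthful, envy-free, and non-wasteful mechanism on a rich class. At every tie-free profile $v$ whose marginal values are all below $1$,*

$$p_i(v)\ge\sum_{j\ne i}v_j(A_j(v))\quad\text{for all }i,\qquad\text{and}\qquad\sum_{i\in N}p_i(v)\ge(n-1)W(v).$$

*In particular, for every $\varepsilon\in(0,1)$, there is an additive profile at which $n-1$ agents each receive at least $m-\varepsilon$.*

*Proof.* Fix $i$. The list $v_{-i}$ is tie-free, so Theorem 3.1(b) applies. Suppose that $i$ reports $\chi_M$. The other agents' marginal values are below $1$, so every optimal allocation gives her all of $M$, and hence so does the mechanism. Therefore

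$$m+p_i(\chi_M,v_{-i})=U_i(\chi_M,v_{-i})=m+C_i(v_{-i}).$$

Subsidies are nonnegative, so $C_i(v_{-i})\ge0$ and $U_i(v)\ge W(v)$. Since $A(v)$ is optimal by Theorem 3.1(a), both inequalities follow.

For the last assertion, take $v_1=(1-\varepsilon/m)\chi_M$ and let all other valuations be zero. ∎

For both additive and superadditive valuations, the optimal worst-case guarantees are thus exactly $m$ per agent and $(n-1)m$ in total. In the profile just used, the subsidized agents value nothing and would envy nobody if no subsidy were paid. Truthfulness is what forces the payment. Goko et al. [10, Example 3.2] observed the one-item version of this effect.

## 5 Beyond superadditive valuations

We next ask whether more money allows a larger class of valuations.

**Theorem 5.1.** *No truthful, envy-free, and non-wasteful mechanism exists on $V$, regardless of the amount of subsidy, in each of the following cases:*

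*(a) $n\ge3$, and $V$ contains all superadditive valuations and a non-superadditive valuation whose marginal values are all below $1$;*

*(b) $n\ge3$, $m\ge3$, and $V$ contains all additive and all unit-demand valuations;*

*(c) $n\ge2$, $m\ge3$, and $V$ contains all submodular valuations.*

In (b), each of the two classes on its own admits a truthful, envy-free, and optimal mechanism [5]. If valuations are not normalized at all, rescaling shows that (a) applies to every monotone non-superadditive valuation. In that setting, the superadditive class is a maximal domain for the three properties when $n\ge3$.

All three cases follow from one lemma. Let $\sigma$ be a list of $n-1$ valuations. A *step* replaces the valuation $u$ in one position of $\sigma$ by a valuation $u'$. Consider the profile of $n$ agents formed by $\sigma$ together with $u'$. The *cost* of the step is the maximum of $u'(T)-u(T)$ over all bundles $T$ that the entering agent receives in optimal allocations of this profile. A *cycle* is a finite sequence of steps that returns to the initial list.

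**Lemma 5.2.** *Suppose that a rich class $V$ admits a truthful, envy-free, and non-wasteful mechanism. Then every cycle of tie-free lists from $V$ has nonnegative total cost. If $V$ is closed under multiplication by numbers in $(0,1]$, the same holds for every cycle of lists from $V$.*

*Proof.* For a tie-free list $\sigma$, let $H(\sigma)$ be the average of $C_i(v_{-i})$ over all agents $i$ and all assignments $v_{-i}$ of the entries of $\sigma$ to the other agents.

Consider a step from $\sigma$ to $\sigma'$ that replaces $u$ by $u'$. Assign the entries of $\sigma$ and $u'$ to the agents in any order, with $u$ going to $i$ and $u'$ to $j$. Then $v_{-j}$ is an arrangement of $\sigma$, and $v_{-i}$ is an arrangement of $\sigma'$. Since $i$ does not envy $j$, Theorem 3.1(b) gives

$$C_j(v_{-j})-C_i(v_{-i})=U_j(v)-U_i(v)\le u'(A_j)-u(A_j).$$

By the same theorem, $A_j$ is the bundle of $j$ in an optimal allocation, so the right-hand side is at most the cost of the step. Averaging over all $n!$ assignments shows that $H(\sigma)-H(\sigma')$ is at most this cost. Summing around the cycle proves the first assertion.

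For the second, multiply every valuation occurring in position $\ell$ by $\lambda_\ell\in(0,1]$. We can choose $\lambda$ arbitrarily close to $(1,\dots,1)$ so that all lists in the cycle become tie-free. When $\lambda$ is close enough, every optimal allocation of a scaled profile is optimal for the original profile. A scaled step in position $\ell$ then costs at most $\lambda_\ell$ times its original cost. Apply the first assertion and let $\lambda\to(1,\dots,1)$. ∎

In the cycles below, all unspecified positions hold the zero valuation.

*Proof of Theorem 5.1(a).* Let $g$ be the additional valuation. Choose disjoint $X,Y$ with $g(X)+g(Y)>g(X\cup Y)$, and put $E=X\cup Y$ and $t=g(E)$. Choose $\lambda<1$ larger than every marginal value of $g$, and then $\varepsilon>0$ such that

$$t+2\varepsilon<g(X)+g(Y)\qquad\text{and}\qquad t+\varepsilon\le\lambda|E|.$$

Writing $s^+=\max\{s,0\}$, define

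$$\alpha(S)=\bigl(t+\varepsilon-\lambda|E\setminus S|\bigr)^+,\qquad\beta(S)=\bigl(g(Y)-\varepsilon-\lambda|Y\setminus S|\bigr)^+,\qquad h=\max\{\alpha,\beta\}.$$

These functions have marginal values in $[0,\lambda]$. They satisfy $\alpha(S)\le\lambda|S\cap E|$ and $\beta(S)\le\lambda|S\cap Y|$, so they vanish on $\emptyset$.

We check that $\alpha$ and $h$ are superadditive. Let $S,S'$ be disjoint. If $\alpha(S)>0$, then

$$\alpha(S\cup S')=\alpha(S)+\lambda|S'\cap E|\ge\alpha(S)+h(S').$$

Similarly, if $\beta(S)>0$, then $\beta(S\cup S')\ge\beta(S)+\beta(S')$. Together with monotonicity and the symmetry between $S$ and $S'$, these inequalities cover all cases.

Let $z$ be an additive valuation that is zero on $E$ and takes values in $(\lambda,1)$ on the other items. By (R2) and (R3), we can choose these values so that $(z,g)$, $(z,h)$, and $(z,\alpha)$ are tie-free. Consider the cycle

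$$(z,g)\to(z,h)\to(z,\alpha)\to(z,g).$$

In all three associated profiles, every optimal allocation gives $M\setminus E$ to the agent with valuation $z$. It suffices to consider the welfare obtained from $E$. Let $T\subseteq E$ be the entering agent's bundle in an optimal allocation.

*From $g$ to $h$.* The optimal welfare is at least $g(X)+\beta(Y)>t+\varepsilon$. If $h(T)=\alpha(T)$, the welfare would be at most $\alpha(T)+g(E\setminus T)\le t+\varepsilon$. Thus $h(T)=\beta(T)>0$, and

$$h(T)=g(Y)-\varepsilon-\lambda|Y\setminus T|\le g(T)-\varepsilon.$$

The step costs at most $-\varepsilon$.

*From $h$ to $\alpha$.* The step costs at most $0$, since $\alpha\le h$.

*From $\alpha$ to $g$.* Giving $E$ to the agent with valuation $\alpha$ yields $t+\varepsilon$. For nonempty $T$, we have $g(T)\le t$ and $g(T)<\lambda|T|$, so $\alpha(E\setminus T)+g(T)<t+\varepsilon$. Hence $T=\emptyset$, and the step costs $0$.

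The total cost is negative, contradicting Lemma 5.2. ∎

*Proof of Theorem 5.1(b).* Restrict the mechanism to the additive and unit-demand valuations. This class is rich and closed under scaling down. We use valuations that depend only on items $1,2,3$, writing $(a,b,c)$ for an additive valuation and $\langle a,b,c\rangle$ for a unit-demand one. All values are to be divided by $20$.

Start with the list consisting of $(1,0,0)$ and $\langle16,16,0\rangle$, and perform the steps below. The fifth column records which of the items she values the entering agent receives in an optimal allocation.

| Stays | Leaves | Enters | Optimal welfare | Entering agent receives | Cost at most |
|---|---|---|---|---|---|
| $(1,0,0)$ | $\langle16,16,0\rangle$ | $(10,10,0)$ | 26 | exactly one of 1, 2 | $-6$ |
| $(10,10,0)$ | $(1,0,0)$ | $(9,0,0)$ | 20 | none | $0$ |
| $(10,10,0)$ | $(9,0,0)$ | $\langle20,0,10\rangle$ | 30 | 1, 3, or both | $11$ |
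| $(10,10,0)$ | $\langle20,0,10\rangle$ | $(19,0,9)$ | 39 | exactly one of 1, 3 | $-1$ |
| $(19,0,9)$ | $(10,10,0)$ | $(0,9,8)$ | 38 | none | $0$ |
| $(19,0,9)$ | $(0,9,8)$ | $\langle0,19,19\rangle$ | 47 | exactly one of 2, 3 | $11$ |
| $(19,0,9)$ | $\langle0,19,19\rangle$ | $(0,18,18)$ | 56 | exactly one of 2, 3 | $-1$ |
| $(0,18,18)$ | $(19,0,9)$ | $\langle17,0,17\rangle$ | 55 | none | $0$ |
| $\langle17,0,17\rangle$ | $(0,18,18)$ | $\langle16,16,0\rangle$ | 53 | none | $0$ |
| $\langle16,16,0\rangle$ | $\langle17,0,17\rangle$ | $(1,0,0)$ | 34 | item 1 | $-16$ |

The steps return to the initial list, and their total cost is at most $-2$. This contradicts Lemma 5.2. ∎

*Proof of Theorem 5.1(c).* Let $s_1=(3,0,2)$, $s_2=(2,3,0)$, and $s_3=(0,2,3)$. For $r\in\{1,2,3\}$, define a valuation that depends only on the items in $E=\{1,2,3\}$ by

$$u_r(\{e\})=12+s_r(e),\qquad u_r(E\setminus\{e\})=18+s_r(e),\qquad u_r(E)=21.$$

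The marginal values of a first, second, and third item of $E$ lie in $[12,15]$, $[3,9]$, and $[0,3]$, respectively. Thus $u_r$ is monotone and submodular, and dividing by $15$ normalizes it.

Consider the cycle $u_1\to u_2\to u_3\to u_1$, with indices taken cyclically. Each list has only one nonzero valuation and is therefore tie-free. In the step from $u_r$ to $u_{r+1}$, splitting $E$ between these two agents into $\{e\}$ and $E\setminus\{e\}$ yields welfare $30+s_r(e)+s_{r+1}(e)$. This equals $35$ for $e=r$ and is smaller for the other items. All remaining allocations yield at most $30$.

The entering agent therefore receives $\{r\}$ or $E\setminus\{r\}$ from $E$. In either case, the step costs $s_{r+1}(r)-s_r(r)=-1$. The total cost is negative, contradicting Lemma 5.2. ∎

## 6 Conclusion

On rich classes of valuations, we have shown that truthfulness and envy-freeness turn non-wastefulness into utilitarian optimality at every tie-free profile. This answers the question of Goko et al. about non-wastefulness for additive and superadditive valuations, where their bound of $m$ per agent is optimal. It also answers it for submodular and general monotone valuations with at least three items, where no mechanism exists.

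Three questions remain. First, our proof uses bids arbitrarily close to zero, and so it does not cover nearly binary valuations with item values in $\{0\}\cup[1-\delta,1]$. How does the optimal subsidy grow from $1$ to $m$ as $\delta$ goes from $0$ to $1$? Second, does Theorem 5.1(a) extend, under our normalization, to an additional valuation with marginal values equal to $1$? Third, our arguments concern deterministic mechanisms. It would be interesting to know which allocation rules are possible when truthfulness is required only in expectation, while every outcome must be envy-free and non-wasteful.
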